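# Adversarial Nature Has a Polynomial Price in Multiplayer Latent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what it costs to let an adversary, instead of an i.i.d. process, choose the states of a multiplayer latent bandit whose table of cluster distributions is known. With common rewards (Problem A), the minimax regret grows by a factor of at most 4, for every table. With private rewards, the factor can be polynomial. Consider $B$ states, $C$ clusters and horizon $T=Bn$, with $n$ large, $\log n\le C-1\le\sqrt n$ and $B\ge C^{3/2}\log^2 n$. For hidden actions (Problem C), we construct a Gaussian table with two players and two actions each whose minimax regret is $\Theta(\sqrt{BT}/C)$ against an adversary, but $\Theta(\sqrt{BT}/C^{3/2})$ against i.i.d. states of unknown distribution. For observed actions (Problem B), a second table gives a ratio of $\Theta(\sqrt{C\log n})$. Both ratios can reach $T^{1/7}$ up to logarithms. The tables depend on $n$, and the players may share a random seed.

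## 1 Introduction

In a latent bandit, nature shows a state in each round, and the rewards depend on the hidden cluster of that state. Maillard & Mannor (2014) studied one learner who knows the reward distributions of every cluster and faces i.i.d. states. The paper *Adversarially Robust Latent Bandits in Multiplayer Asymmetric Settings*, cited below as [ARLB], extends this model to a team and lets an adversary choose the states. It treats the three information structures of Chang et al. (2022):

- Problem A has a common reward and hidden actions.
- Problem B has private rewards and observed actions.
- Problem C has private rewards and hidden actions.

The regret bounds of [ARLB] do not depend on how the states are chosen, which suggests that robustness to an adversary is free. However, the players know the table and can tailor their strategy to it. The natural strengthening of [ARLB] would therefore say that, on every table, the best regret against an adversary is comparable to the best regret against i.i.d. states. We show that this holds in Problem A and fails in Problems B and C.

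**Our contribution** Section 3.1 bounds the ratio of the two regrets by 4 for every table in Problem A. Sections 3.2 and 3.3 construct $2\times2$ Gaussian tables for Problems B and C and determine both regrets up to constants, under condition (1) below. For example, one table with $B=\sqrt T$ states and about $T^{1/12}$ clusters has these minimax regrets:

| | i.i.d. states | adversarial states |
|---|---|---|
| Problem A | $\Theta(T^{1/2})$ | $\Theta(T^{1/2})$ |
| Problem C | $\Theta(T^{5/8})$ | $\Theta(T^{2/3})$ |

The gap arises although the clusters of different states are unrelated. Players with private estimates must pay to agree on a decision, and agreeing on many states at once is polynomially cheaper per state. An adversary removes this saving by presenting the states one after another.

This also shows how far the design in [ARLB], which learns each state separately, can be taken. Some strategy of that kind is always optimal against an adversary up to a factor of 2. On our tables, every such strategy loses a polynomial factor against i.i.d. states.

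**Related Works** **Latent Bandits:** Lee et al. (2023) and Lu & Zhang (2026) obtain worst-case rates for one learner with unknown cluster distributions and i.i.d. states. There, states help each other by revealing the table. Here the table is known. We are not aware of an earlier polynomial separation between i.i.d. and adversarial states for a known table.

**Multiplayer Bandits:** Chang & Lu (2023) signal by deviating from an agreed action, which [ARLB] calls sabotage. Bubeck & Budzinski (2020) and Parada et al. (2026) coordinate players through shared random thresholds. Our adversarial lower bounds adapt a continuity argument of the kind used by Bubeck & Budzinski (2020) and, for replicability, by Impagliazzo et al. (2022).

**Amortized Agreement:** Correlated sampling of many coordinates can turn a per-coordinate cost $\rho$ into $\rho^2$. This idea comes from Raz (2008) and Barak et al. (2008). Braverman & Rao (2011) relate amortized communication to information, and our algorithm uses the Poisson matching lemma of Li & Anantharam (2021). Our lower bound for i.i.d. states combines a fingerprinting argument (Bun et al., 2014) with a change of measure as in Russo & Zou (2016).

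## 2 Preliminary

### 2.1 Multiplayer latent bandits

A *table* gives a 1-sub-Gaussian distribution $\nu_{\boldsymbol a,c}$ with mean $\mu_{\boldsymbol a,c}$ for each joint action $\boldsymbol a$ and each of $C$ clusters. The players know the table, $B$ and $T$. Each state $b$ has a fixed unknown cluster $c_b$, and any assignment is allowed.

In round $t$, all players see $b_t$ and choose their components of $\boldsymbol a_t$. In Problem A they receive one common draw from $\nu_{\boldsymbol a_t,c_{b_t}}$. In Problems B and C they receive independent draws, and in Problem B they also see $\boldsymbol a_t$. The regret is

$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Delta_{\boldsymbol a_t,c_{b_t}},\qquad \Delta_{\boldsymbol a,c}=\max_{\boldsymbol a'}\mu_{\boldsymbol a',c}-\mu_{\boldsymbol a,c}.$$

The players may share a random seed, hidden from nature, which supplies all their randomness. We assume throughout that $T=Bn$ for an integer $n\ge1$. For a fixed table and $X\in\{\mathrm A,\mathrm B,\mathrm C\}$, we define three minimax regrets. Each takes the worst case over cluster assignments.

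- $\mathcal R_X^{\rm adv}$: nature chooses $b_t$ knowing the clusters and all earlier actions and rewards.
- $\mathcal R_X^{\rm iid}$: the states are i.i.d. from a worst-case distribution $p$ that the players do not know.
- $r_X(n)$: there is one state and the horizon is $n$.

A strategy is *separable* if a player's action in state $b$ depends only on the seed, the sequence of states, and that player's observations in state $b$. All three algorithms of [ARLB] are separable.

### 2.2 Two tables

There are two players, each with actions $\{1,2\}$, and clusters $0,\dots,L$, so $C=L+1$. For a sufficiently large absolute constant $n_0$, we assume

$$n\ge n_0,\qquad \log n\le L\le\sqrt n,\qquad B\ge L^{3/2}\log^2 n.\tag{1}$$

Put $\delta=1/(10\sqrt n)$ and $\nu_{\boldsymbol a,c}=\mathcal N(\tfrac12+c\delta-\Delta_{\boldsymbol a,c},\,1)$. The gaps, with rows indexed by Player 1, are

$$\underbrace{\begin{bmatrix}0&\gamma\\ \gamma&\epsilon\end{bmatrix}}_{c=0},\qquad \underbrace{\begin{bmatrix}0&\gamma\\ \gamma&0\end{bmatrix}}_{0<c<L},\qquad \underbrace{\begin{bmatrix}\epsilon&\gamma\\ \gamma&0\end{bmatrix}}_{c=L}.$$

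We use two choices of parameters, each with an auxiliary number $\lambda$:

| Table | $\gamma$ | $\epsilon$ | $\lambda$ |
|---|---|---|---|
| $\mathcal T_{\rm B}$ | $1/2$ | $1/(2Ln)$ | $\log n$ |
| $\mathcal T_{\rm C}$ | $\delta$ | $\delta/L$ | $1$ |

All means lie in $[0,1]$, and $\epsilon\le\delta/L$ in both tables. Set

$$g=\sqrt{L\lambda},\qquad m=\lceil n/g\rceil.$$

By (1), $\sqrt L\le g\le L$ and $m=\Theta(n/g)$. Implied constants are absolute, and $o(\cdot)$ refers to $n\to\infty$ uniformly under (1).

## 3 Main Results

### 3.1 Problem A: Information Asymmetry in Actions

**Intuition:** With a common reward, every player can reconstruct what the others know. They could simulate all other states from their seed, so those states are of no help. Restarting a single-state strategy every $n$ visits then protects them against any order of states.

The bound is below, and its proof is in Appendix B.

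**Theorem 1** *For every table and any number of players,*

$$\mathcal R^{\rm iid}_{\rm A}\le\mathcal R^{\rm adv}_{\rm A}\le\frac{2}{1-1/(2\sqrt n)}\,\mathcal R^{\rm iid}_{\rm A}\le4\,\mathcal R^{\rm iid}_{\rm A}.$$

The theorem includes the single-agent model.

### 3.2 Problem B: Information Asymmetry in Rewards

In our tables the reward level reveals the cluster approximately. The players should settle on $(1,1)$ at the bottom of the range and on $(2,2)$ at the top. In between, either is optimal, but a disagreement costs $\gamma$.

**Intuition:** After $m$ samples, each player knows $c_b/L$ up to an error of order $\rho=\sqrt{n/m}/L$. Rounding one state at a shared random threshold causes a disagreement with probability of order $\rho$. Yet the relative entropy between the players' rounding distributions is only of order $\rho^2$ if the rounding is smooth. Many states can therefore be reconciled with about $\rho^2$ bits each. Our choice of $m$ balances the cost of these bits against the cost $\epsilon m$ of waiting.

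Algorithm 1 implements this. Primes mark the quantities of Player 2.

---

**Algorithm 1** The `Joint-Rounding` Algorithm

Set $w=L\delta-\epsilon$ and $\sigma=\pi/(2w\sqrt m)$. Epoch $k\ge1$ lasts $2^{k-1}Bm$ rounds, and play stops after round $T$. All states start *undecided*.

1. Outside signaling windows, play the recorded action in a decided state and action 1 in an undecided state. The first $m$ such visits to a state are its *samples*.
2. At the start of an epoch, let $S$ be the set of states whose $m$-th sample fell in the previous epoch. If $S\neq\emptyset$, perform steps 3–6.
3. For $b\in S$, Player 1 computes the sample mean $\hat\mu_b$ and clips $\frac{\pi}{2w}(\hat\mu_b-\frac12)$ to $[\sigma,\frac\pi2-\sigma]$, obtaining $\alpha_b$. Let $P$ be the product law on $\{1,2\}^S$ with $P(z_b=2)=\sin^2\alpha_b$. Player 2 forms $\alpha_b'$ and $P'$ in the same way.
4. Draw fresh independent $\mathrm{Exp}(1)$ variables $E_z$, $z\in\{1,2\}^S$, from the seed. Player 1 selects $Z=\arg\min_zE_z/P(z)$. Player 2 lists the $N=\lceil n^4e^{112|S|\sigma^2}\rceil$ vectors with smallest $E_z/P'(z)$, or all vectors if there are fewer.
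5. Run a signaling window with parameter $H=112|S|\sigma^2+8\log n$. Player 2 plays action 1 throughout and then selects $Z'$ from the list.
6. Each $b\in S$ becomes decided. Player 1 records $Z_b$ and Player 2 records $Z'_b$.

---

In Problem B, a window consists of $\ell=\lceil2H/\log n\rceil$ frames of $\lceil\sqrt n\rceil$ rounds. The seed assigns each $z$ an independent uniform position in each frame. Player 1 plays action 2 exactly at the positions of $Z$. Player 2 selects a listed vector that matches the observed positions, if there is one, and otherwise any listed vector.

The resulting rates are below, with proofs in Appendices C–E.

**Theorem 2** *Under (1), the table $\mathcal T_{\rm B}$ satisfies*

$$\mathcal R^{\rm adv}_{\rm B}=\Theta\!\left(\frac BC\right),\qquad \mathcal R^{\rm iid}_{\rm B}=\Theta\!\left(\frac{B}{\sqrt{C^3\log n}}\right).$$

*Algorithm 1 attains the second rate.*

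### 3.3 Problem C: Information Asymmetry in Both Rewards and Actions

With hidden actions, Player 2 can detect a deviation only through its effect on the reward.

**Intuition:** In $\mathcal T_{\rm C}$, one bit takes about $\gamma^{-2}=100n$ rounds to send. A single state does not last that long, and no strategy beats a fixed action by more than a constant factor. Interleaved states can pool their rounds, and each needs much less than one bit.

Only the window changes. It now lasts $2\ell+B$ rounds, with $\ell=\lceil64H/\gamma^2\rceil$. Within the window, pair the first and second visits to each state, then the third and fourth, and so on. This gives at least $\ell$ complete pairs.

When a pair opens, the seed assigns each $z$ a fresh uniform sign $\zeta(z)$. Player 1 plays 1 then 2 if $\zeta(Z)=+1$, and 2 then 1 otherwise. Let $V$ be Player 2's first reward in the pair minus the second. Player 2 selects the listed $z$ that maximizes $\sum\zeta(z)V$ over complete pairs.

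**Theorem 3** *Under (1), the table $\mathcal T_{\rm C}$ satisfies*

$$\mathcal R^{\rm adv}_{\rm C}=\Theta\!\left(\frac{\sqrt{BT}}{C}\right),\qquad \mathcal R^{\rm iid}_{\rm C}=\Theta\!\left(\frac{\sqrt{BT}}{C^{3/2}}\right).$$

*Algorithm 1 attains the second rate. On the same table, $\mathcal R^{\rm adv}_{\rm A}$ and $\mathcal R^{\rm iid}_{\rm A}$ are both $\Theta(\sqrt{BT}/C^3)$.*

The proof is in Appendices C–F. In both theorems, the adversarial lower bound uses one fixed order of states, and the i.i.d. lower bound holds for the uniform distribution. Lemma 5 below shows that separable strategies have worst-case regret of at least the adversarial order even for uniform i.i.d. states.

Ties in the middle clusters are inessential. Lowering the mean of $(2,2)$ there by $\tau$ changes the regret of any strategy by $O(\tau T^{3/2})$, by Lemma 6. For small $\tau>0$, both theorems thus hold with a unique optimal action in every cluster.

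#### 3.3.1 Example

Take $B=n$ and $L=\lfloor n^{1/6}\rfloor$, so that $T=n^2$. Theorem 3 gives the rates $T^{1/2}$, $T^{5/8}$ and $T^{2/3}$ displayed in the introduction.

For a larger ratio, take $L=\lfloor\sqrt n\rfloor$ and $B=\lceil n^{3/4}\log^2n\rceil$. Then

$$\mathcal R^{\rm adv}_{\rm C}/\mathcal R^{\rm iid}_{\rm C}=\Theta(n^{1/4})=\Theta\big((T/\log^2T)^{1/7}\big).$$

The ratio in Theorem 2 is larger by a factor of order $\sqrt{\log T}$.

## 4 Conclusion

Robustness to an adversarial nature costs a constant factor on every table when rewards are common. When rewards are private, it can cost a power of the horizon, even with two players, two actions and Gaussian noise.

Our rates are tight for the tables constructed here. We have not shown that $\sqrt C$, up to logarithms, is the largest ratio among all Gaussian tables. That question remains open, as does the role of the shared seed.

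## A Important Lemmas

For a prior $\omega$ on clusters, let $r_X^\omega(n)$ be the least Bayes regret with one state. The shared seed makes the set of attainable regret vectors in $\mathbb R^C$ convex. The minimax theorem therefore gives $r_X(n)=\sup_\omega r_X^\omega(n)$.

**Lemma 4** *For every table and every $X$, we have $B\,r_X(n)\le\mathcal R_X^{\rm adv}\le2B\,r_X(n)$. The upper bound is achieved by separable strategies.*

**Proof:** Draw the clusters i.i.d. from $\omega$ and present each state for $n$ consecutive rounds. Everything preceding the block of $b$ is independent of $c_b$. Conditioning on it and on the seed leaves a single-state strategy, so the block costs at least $r_X^\omega(n)$.

For the upper bound, run an (arbitrarily nearly) optimal single-state strategy in each state, and restart it with fresh randomness after every $n$ visits. At most $T/n+B=2B$ runs begin. Given the past at its start, each run is a prefix of a fresh game of length $n$. Gaps are nonnegative, so its expected regret is at most that of the full game. $\square$

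**Lemma 5** *Let the states be uniform i.i.d. and the clusters i.i.d. from $\omega$. Every separable strategy has Bayes regret at least $\big(1-\frac1{2\sqrt n}\big)B\,r_X^\omega(n)$.*

**Proof:** A strategy with horizon $1\le k\le n$ extends to horizon $n$ by repeating the joint action of a uniformly random one of its rounds. This multiplies its regret by $n/k$. Hence $r_X^\omega(k)\ge\min(1,k/n)\,r_X^\omega(n)$ for every $k\ge0$.

Given the sequence of states, a state with $N_b$ visits costs at least $r_X^\omega(N_b)$. Since $N_b$ has mean $n$ and variance at most $n$,

$$\mathbb E\min(1,N_b/n)=1-\frac{\mathbb E|N_b-n|}{2n}\ge1-\frac1{2\sqrt n}.\qquad\square$$

**Lemma 6** *Suppose two adaptive experiments differ only in the conditional means of at most $k$ unit-variance Gaussian observations, each by at most $x$. Their total variation distance is at most $x\sqrt k/2$.*

**Proof:** The relative entropy is at most $kx^2/2$ by the chain rule. Apply Pinsker's inequality. $\square$

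**Lemma 7 (finite form of Lemma 3 of Li & Anantharam, 2021)** *Let $P,P'$ be positive laws on a finite set, let $E_z$ be independent $\mathrm{Exp}(1)$ variables, and let $Z=\arg\min_z E_z/P(z)$. Then $Z\sim P$. The expected number of $y$ with $E_y/P'(y)<E_Z/P'(Z)$ is at most $\sum_zP(z)^2/P'(z)$.*

**Proof:** The minimum $\theta=E_Z/P(Z)$ is $\mathrm{Exp}(1)$ and independent of $Z\sim P$. Given $Z=z$ and $\theta$, each other $E_y$ equals $\theta P(y)$ plus an $\mathrm{Exp}(1)$ variable. So $y$ is counted with probability at most $P'(y)\,\theta P(z)/P'(z)$. Sum over $y$ and take expectations. $\square$

**Lemma 8** *Under $\mathbb Q$, let $Y_1,\dots,Y_s$ be i.i.d. standard Gaussians, independent of variables $F_1,\dots,F_s\in[-2,2]$. Let $\varphi$ be $2h$-Lipschitz with standard Gaussian mean $\bar\varphi$. If $I=\mathrm{KL}(\mathbb P\|\mathbb Q)$, then*

$$\frac1s\sum_b\mathbb E_{\mathbb P}\big[F_b(\varphi(Y_b)-\bar\varphi)\big]\le6h\sqrt{I/s}.$$

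**Proof:** Gaussian concentration gives $\log\mathbb E_{\mathbb Q} e^{u(\varphi(Y_b)-\bar\varphi)}\le2u^2h^2$ for all real $u$ (Boucheron et al., 2013, Theorem 5.5). Put $\Sigma=\sum_bF_b(\varphi(Y_b)-\bar\varphi)$. Conditioning on the $F_b$ gives $\log\mathbb E_{\mathbb Q}e^{u\Sigma}\le8u^2h^2s$. The Donsker–Varadhan inequality states that $u\,\mathbb E_{\mathbb P}\Sigma\le I+\log\mathbb E_{\mathbb Q}e^{u\Sigma}$. Optimize over $u>0$. $\square$

## B Proof of Theorem 1

**Proof:** The first inequality holds because an adversary can draw i.i.d. states.

For the second, take uniform i.i.d. states and clusters i.i.d. from $\omega$. Fix a state $b$. Condition on the seed, the sequence of states, the other clusters, and the rewards that each joint action would yield in each round spent outside $b$. All of this is independent of $c_b$.

Rewards are common, so each player can compute every joint action and hence the reward in each of those rounds. The play in $b$ is therefore a single-state strategy, and it costs at least $r_{\rm A}^\omega(N_b)$. The calculation in Lemma 5, followed by a supremum over $\omega$, gives

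$$\mathcal R_{\rm A}^{\rm iid}\ge\Big(1-\frac1{2\sqrt n}\Big)B\,r_{\rm A}(n).$$

Lemma 4 completes the proof. $\square$

## C Regret against an adversarial nature

Since $\epsilon T=B/(2L)$ for $\mathcal T_{\rm B}$ and $\epsilon T=\sqrt{BT}/(10L)$ for $\mathcal T_{\rm C}$, the claims about Problems B and C in Theorems 2 and 3 read

$$\mathcal R^{\rm adv}=\Theta(\epsilon T),\qquad\mathcal R^{\rm iid}=\Theta(\epsilon T/g).$$

From now on, $\omega$ gives mass $1/3$ to each of $0$ and $L$ and spreads the rest uniformly. Thus $\omega(c)\ge1/(3L)$ for all $c$.

**Proof of the adversarial rates:** Always playing $(1,1)$ costs at most $\epsilon T$. By Lemma 4, it suffices to show that every deterministic single-state strategy has Bayes regret at least $\epsilon n/20$.

*Problem B.* Consider the action sequence a player would produce, with that player's own reward noise, if the partner always copied it. Let its law in cluster $c$ be $\kappa_c$ for Player 1 and $\kappa'_c$ for Player 2. The two sequences are independent and agree with the true play through its first disagreement. So both players follow a given $z\in\{1,2\}^n$ with probability $\kappa_c(z)\kappa'_c(z)$.

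If some cluster has a disagreement with probability at least $1/4$, the Bayes regret is at least $\gamma/(12L)=\epsilon n/12$.

Otherwise $\sum_z\kappa_c(z)\kappa'_c(z)>3/4$ for every $c$. Then some $z_c$ has $\kappa_c(z_c)>3/4$. The other terms sum to less than $1/4$, so both players follow $z_c$ with probability above $1/2$.

By Lemma 6 with $x=2\delta$ and $k=n$, the laws $\kappa_c$ and $\kappa_{c+1}$ are within $0.1$ in total variation. This forces $z_c=z_{c+1}$, and hence $z_0=z_L$. The costs of this sequence in clusters $0$ and $L$ add up to $\epsilon n$. The Bayes regret is therefore at least $\epsilon n/6$.

*Problem C.* Let $\mathbb P_c$ be the law of the rewards in cluster $c$. Let $\mathbb Q_c$ make all rewards independent $\mathcal N(\frac12+c\delta,1)$. By Lemma 6 with $x=\delta$ and $k=2n$, these laws are within $0.1$.

Fix a round, and let $q_c$ be the $\mathbb Q_c$-probability that Player 1 plays 2 in it. Lemma 6 gives $|q_{c+1}-q_c|\le0.05$.

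If $q_0\ge1/4$ or $q_L\le3/4$, Player 1 takes the wrong action in an extreme cluster with true probability at least $0.15$. The round then has Bayes regret at least $\epsilon/20$.

Otherwise some $q_c$ lies in $[1/4,3/4]$. The two actions are independent under $\mathbb Q_c$, so they differ with probability at least $1/4$. Under $\mathbb P_c$ they differ with probability at least $0.15$. The round has Bayes regret at least $0.15\gamma/(3L)=\epsilon/20$. $\square$

## D Regret bound of `Joint-Rounding`

We show that Algorithm 1 has regret $O(\epsilon T/g)$ for every state distribution $p$ and every assignment.

**Proof:** We have $\sigma^2=\Theta(g/L^2)=O(1/L)$, so $\sigma\le\pi/4$ for large $n$. There are at most $\log n$ epochs, and each state enters at most one set $S$. By (1), the parameters of all windows satisfy

$$\sum H\le112B\sigma^2+8\log^2n=O(Bg/L^2).\tag{2}$$

The schedule of samples and windows depends only on the sequence of states, so both players know it.

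*Cost of the windows.* In Problem B, (2) and $g^2=L\log n$ give $O(B/(Lg))$ frames in total. They occupy $o(Bm)$ rounds and contain one deviation each. They cost $O(B/(Lg))+\epsilon Bm=O(\epsilon T/g)$.

In Problem C, (2) and $g^2=L$ show that the windows occupy

$$O(nBg/L^2+B\log n)=O(Bm/L)$$

rounds. Here we used $m/L\ge n^{1/4}$. Each round costs at most $\gamma=L\epsilon$, for a total of $O(\epsilon T/g)$.

In both cases the windows occupy at most $Bm$ rounds in total, so each fits in its epoch.

*Cost of undecided states.* Let $\tau_b$ be the round of the $m$-th sample of $b$, or $T$ if there is none. Whether a round belongs to a window is determined by earlier states. Wald's identity, applied to the rounds outside windows, gives $p_b\,\mathbb E\tau_b\le m+p_bBm$.

The epoch containing $\tau_b$ ends by round $2\tau_b+Bm$. Applying Wald's identity again, $b$ has at most $2m+3p_bBm$ undecided visits outside windows in expectation. Each costs at most $\epsilon$. Summing over $b$ gives $5\epsilon Bm=O(\epsilon T/g)$.

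*Probability of failed agreement.* Condition on the sequence of states and consider one completed window. Put $x_b=\alpha_b-\alpha_b'$. Clipping is a contraction, so $|x_b|$ is at most the absolute value of a $\mathcal N(0,2\sigma^2)$ variable. Hence $\mathbb Ex_b^2\le2\sigma^2$ and $\mathbb Ex_b^4\le12\sigma^4$. Since $\sin2\alpha'_b\ge\sigma$,

$$\frac{\sin^4\alpha_b}{\sin^2\alpha_b'}+\frac{\cos^4\alpha_b}{\cos^2\alpha_b'}
=1+\frac{4\sin^2x_b\,\sin^2(2\alpha_b'+x_b)}{\sin^22\alpha_b'}
\le1+8x_b^2+\frac{8x_b^4}{\sigma^2}.$$

The expectation of the right side is at most $1+112\sigma^2$. Samples of different states are independent, so

$$\mathbb E\sum_z\frac{P(z)^2}{P'(z)}\le e^{112|S|\sigma^2}.$$

By Lemma 7 and Markov's inequality, $Z$ is missing from the list with probability at most $n^{-4}$.

Now condition also on $Z$ and the list, and fix a listed $z\ne Z$. In Problem B, $z$ matches the observed positions with probability at most $n^{-\ell/2}\le e^{-H}$.

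In Problem C, a complete pair gives $V=\zeta(Z)v+\mathcal N(0,2)$, where $v\ge\gamma-\epsilon\ge\gamma/2$. Thus $(\zeta(Z)-\zeta(z))V$ is $0$ with probability $1/2$ and is $\mathcal N(2v,8)$ otherwise. It follows that

$$\mathbb E\exp\!\Big(-\frac\gamma8(\zeta(Z)-\zeta(z))V\Big)\le\frac12+\frac12e^{-\gamma^2/16}\le e^{-\gamma^2/64}.$$

Pairs are independent, so $z$ scores at least as well as $Z$ with probability at most $e^{-\ell\gamma^2/64}\le e^{-H}$.

Since $(N-1)e^{-H}\le n^{-4}$, we obtain $\Pr(Z'\ne Z)\le2n^{-4}$ in both problems. Using $\gamma\le\epsilon n^{3/2}$, failures in all epochs cost at most $2\gamma Tn^{-4}\log n\le\epsilon T/g$.

*Cost of decided states.* If no failure occurs, the players agree in every decided state, and only clusters $0$ and $L$ incur regret. If $c_b=0$, the unclipped angle is $\mathcal N(0,\sigma^2)$, so

$$\Pr(Z_b=2)\le\mathbb E\alpha_b^2\le2\sigma^2.$$

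If $c_b=L$, the unclipped angle has mean $\pi/2$, and the argument is symmetric. These errors cost at most $2\sigma^2\epsilon T=O(\epsilon T/g)$. $\square$

## E Lower bound for i.i.d. states

We show that every strategy has regret $\Omega(\epsilon T/g)$. The idea is that a correct decision must depend on the reward level, and so must correlate with some player's noise. If both players make that decision, it correlates with noise that one of them does not see. Such correlation requires signaling, which costs regret.

**Proof:** Draw the states uniformly and the clusters i.i.d. from $\omega$. Let $S$ now denote the set of states visited at least $m$ times, and put $s=|S|$. Since $m\le n/2$, Chebyshev's inequality gives $\Pr(b\notin S)\le4/n$. Hence $s\ge B/2$ with probability at least $1/2$.

Fix such a sequence of states and fix the seed. Let $R$ be the resulting Bayes regret. It suffices to rule out

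$$R<\eta\,\epsilon ms\tag{3}$$

for a small absolute constant $\eta\le1/12$. Suppose (3) holds. Write $\langle\cdot\rangle$ for the average over $b\in S$, and put $h=\delta\sqrt m$. Then $h^2=\Theta(1/g)$ and $h=O(L^{-1/4})$. Write Player 1's reward as

$$X_t=\tfrac12+c_{b_t}\delta-\Delta_t+\xi_t,$$

where $\Delta_t$ is the gap incurred in round $t$, and define $X'_t,\xi'_t$ likewise for Player 2.

*Step 1: An accurate and coordinated decision.* By (3), there is $j\le m$ such that the expected gap at the $j$-th visit, averaged over $S$, is at most $\eta\epsilon$. Let $A_b$ and $A'_b$ indicate that the respective players choose action 2 at the $j$-th visit to $b$. Put $f_b(c)=\mathbb E[A_b\mid c_b=c]$. Then

$$\langle f_b(0)+1-f_b(L)\rangle\le3\eta,\qquad d:=\langle\Pr(A_b\ne A'_b)\rangle\le\frac{\epsilon}{\gamma}\le\frac1L.$$

Lemma 6, with $x=2\delta$ and $k=2m$, bounds both $|f_b(1)-f_b(0)|$ and $|f_b(L)-f_b(L-1)|$ by $\sqrt2h$. For large $n$ it follows that

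$$\langle f_b(L-1)-f_b(1)\rangle\ge\tfrac12.$$

*Step 2: Correlation with the noise.* Let $U_b=m^{-1/2}\sum\xi_t$, summed over the first $m$ visits to $b$. Put $\Lambda_b=e^{hU_b-h^2/2}$, and define $U'_b,\Lambda'_b$ likewise.

For $1\le c\le L-2$, clusters $c$ and $c+1$ have the same gaps. Raising $c_b$ from $c$ to $c+1$ thus affects $A_b$ exactly as adding $\delta$ to these $2m$ noise variables does. Therefore

$$f_b(c+1)=\mathbb E[A_b\Lambda_b\Lambda'_b\mid c_b=c].$$

With $W_b=\mathbb I\{1\le c_b\le L-2\}$, telescoping gives

$$\Gamma:=\big\langle\mathbb E[W_bA_b(\Lambda_b\Lambda'_b-1)]\big\rangle=\frac{\langle f_b(L-1)-f_b(1)\rangle}{3(L-1)}\ge\frac1{6L}.\tag{4}$$

*Step 3: Low regret limits information.* In Problem B, let $D_t$ indicate a disagreement in round $t$. In Problem C, set $D_t=0$. Since actions are binary, Player 1's actions are functions of $(X,D)$, and Player 2's are functions of $(X',D)$.

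Let $\mathbb P$ be the true law of $(\mathbf c,X,X',D)$, where $\mathbf c$ is the cluster assignment. Let $\mathbb Q$ have the same prior on $\mathbf c$ and, given $\mathbf c$, make all rewards independent $\mathcal N(\frac12+c_{b_t}\delta,1)$. In Problem B, let the $D_t$ be independent $\mathrm{Bernoulli}(n^{-3})$ under $\mathbb Q$, independent of everything else. In Problem C they remain $0$. Put $I=\mathrm{KL}(\mathbb P\|\mathbb Q)$.

In Problem C, the chain rule and (3) give

$$I=\mathbb E\sum_t\Delta_t^2\le\gamma R\le\eta sh^2/L.$$

In Problem B, $D_t$ is determined by the past under $\mathbb P$. It adds $3\log n$ to the divergence if $D_t=1$, and at most $2n^{-3}$ otherwise. The expected number of disagreements is at most $R/\gamma$, and (3) reads $R<50\eta sh^2/L$. So

$$I\le\gamma R+\frac{3R\log n}{\gamma}+\frac{2T}{n^3}=O\Big(\frac{\eta sh^2\log n}{L}+\frac{s}{n^2}\Big).$$

Since $h^4=\Theta(1/(L\lambda))$ and $L\le\sqrt n$, both cases yield

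$$h\sqrt{I/s}=O(\sqrt\eta/L)+o(1/L).\tag{5}$$

*Step 4: Passing to observed rewards.* Let $\varphi(u)=\min\{e^{hu-h^2/2},2\}$, which is $2h$-Lipschitz, and let $\bar\varphi$ be its standard Gaussian mean. Then

$$0\le1-\bar\varphi=\mathbb E(\Lambda_b-2)_+\le\mathbb E|\Lambda_b-1|^8=O(h^8)=O(L^{-2}).$$

Because $\varphi(U_b)\le\Lambda_b$ and $U_b,U'_b$ are independent,

$$\mathbb E|\Lambda_b\Lambda'_b-\varphi(U_b)\varphi(U'_b)|=1-\bar\varphi^2=O(L^{-2}).$$

Let $Y_b=m^{-1/2}\sum(X_t-\frac12-c_b\delta)$, again over the first $m$ visits. Put $\Phi_b=\varphi(Y_b)$, and define $Y'_b,\Phi'_b$ likewise. Since $U_b-Y_b=m^{-1/2}\sum\Delta_t$,

$$\big\langle\mathbb E|\Phi_b-\varphi(U_b)|\big\rangle\le\frac{2\delta R}{s}\le2\delta\epsilon m\le\frac{2h^2}{L}=o(1/L).\tag{6}$$

The same holds for Player 2. As $0\le\varphi\le2$, these estimates give

$$\Gamma=\big\langle\mathbb E[W_bA_b(\Phi_b\Phi'_b-\bar\varphi^2)]\big\rangle+o(1/L).$$

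*Step 5: Bounding the correlation.* We use the identity

$$A_b(\Phi_b\Phi'_b-\bar\varphi^2)=A_b\Phi_b(\Phi'_b-\bar\varphi)+\bar\varphi A'_b(\Phi_b-\bar\varphi)+\bar\varphi(A_b-A'_b)(\Phi_b-\bar\varphi).$$

The factors $W_bA_b\Phi_b$ lie in $[0,2]$ and are functions of $(\mathbf c,X,D)$. Under $\mathbb Q$, the $Y'_b$ are i.i.d. standard Gaussians independent of this triple. By Lemma 8, the first term contributes at most $6h\sqrt{I/s}$ to $\Gamma$. The second term obeys the same bound, with the players exchanged.

By (6) and Hölder's inequality, the third term contributes at most

$$d^{7/8}\,\|\varphi(U_b)-\bar\varphi\|_8+o(1/L)=O(L^{-7/8}h)+o(1/L)=o(1/L),$$

where we used $h=O(L^{-1/4})$.

Together with (5), this gives $\Gamma\le O(\sqrt\eta/L)+o(1/L)$. For a small absolute $\eta$ and large $n$, this contradicts (4). Hence $\mathcal R^{\rm iid}\ge\eta\epsilon mB/4=\Omega(\epsilon T/g)$. $\square$

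## F Problem A on the table $\mathcal T_{\rm C}$

It remains to prove the last claim of Theorem 3.

**Proof:** In each state, let the players choose $(2,2)$ if the average of its earlier rewards exceeds $\frac12+\frac{L\delta}2$. Otherwise, and on the first visit, they choose $(1,1)$. Only clusters $0$ and $L$ incur regret.

An error at visit $k+1$ requires the average of the state's first $k$ noise variables to deviate by $L\delta/4$ in a specified direction. This has probability at most $e^{-kL^2\delta^2/32}$, for any order of states. Summing over $k$ gives $O(n/L^2)$ expected errors per state. So $\mathcal R_{\rm A}^{\rm adv}=O(\epsilon T/L^2)$.

Conversely, consider the first $\lfloor n/L^2\rfloor\ge1$ rounds with a single state. By Lemma 6 with $x=2L\delta$, the observations under clusters $0$ and $L$ are within $0.1$ in total variation. In each of these rounds, the expected gaps under the two clusters therefore sum to at least $0.9\epsilon$. Thus $r_{\rm A}(n)=\Omega(\epsilon n/L^2)$.

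Lemma 4 and Theorem 1 now show that both regrets are $\Theta(\epsilon T/L^2)=\Theta(\sqrt{BT}/C^3)$. $\square$
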